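# Monotone Value Convergence for Maximum Entropy Mixture Policies via a Single Update Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral tokens can be learned by maximizing the cumulative entropy of a mixture policy while penalizing the entropy of its components. The main theorem of Anonymous (2026) states that a tabular algorithm for this objective increases the value function monotonically until it converges. Its proof solves three constrained maximization problems and compares three intermediate value functions. We give a proof that solves no maximization problem. The component and weight updates combine into one equation, and substituting it into two consecutive value backups yields their difference exactly. Gibbs' inequality then gives the sign. The proof covers the full theorem, including strict improvement whenever the policy changes.

## 1 Introduction

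A mixture policy offers an agent a small vocabulary of behaviors, one per component. Anonymous (2026) proposes to learn this vocabulary without task rewards, using the *maxi-mix-mini-com* entropy objective. The tabular algorithm alternates a value backup with updates of the components, the weights and the responsibilities. Theorem 2 of that paper, its central guarantee, says that the values increase at every state and converge.

Previous work treats such algorithms as alternating optimization (Blahut, 1972; Arimoto, 1972), in which each update is shown to be the best choice of one block of variables. The original proof, the only one we know, takes this route. For each of three blocks it forms a Lagrangian, finds the critical point, and checks concavity and interiority. It then chains the three improvements together.

Here, we observe that monotonicity does not require showing that any update is optimal. The value backup is the expected logarithm of a ratio, and the updates say that **the new denominator is the old numerator divided by a constant $Z$**. Substituting for the numerator shows that the current value is at most $\log Z$. Substituting for the denominator shows, inductively, that the next value is at least $\log Z$.

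We first state the algorithm and the theorem (Sec. 2), and then compare the two proofs (Sec. 3). Appendix A.1 credits the ideas we use, and Appendix A.2 contains the complete proof.

## 2 Maxi-Mix-Mini-Com Iteration and Its Convergence

Let $(\mathcal S,\mathcal A,p,\gamma)$ be a Markov decision process with $\mathcal S$ finite or countable, $1\le|\mathcal A(s)|\le N$ for all $s$, and $0\le\gamma<1$. Each state has finitely many components $\pi_k(\cdot|s)$, with weights $w_k(s)$ summing to one. The number of components may depend on the state. The mixture policy and the responsibilities are

$$\pi_m(a|s)=\sum_k w_k(s)\pi_k(a|s),\qquad r_k(s,a)=\frac{w_k(s)\pi_k(a|s)}{\pi_m(a|s)}. \tag{1}$$

Fix $0\le\alpha<1$ and let $\mathcal H$ denote Shannon entropy. The intrinsic reward is

$$R(s;\pi,w)=\mathcal H(\pi_m(\cdot|s))-\alpha\sum_k w_k(s)\,\mathcal H(\pi_k(\cdot|s)). \tag{2}$$

The value of $(\pi,w)$ at $s$ is $\mathbb E\big[\sum_{t\ge0}\gamma^tR(s_t;\pi,w)\mid s_0=s\big]$, with actions drawn from $\pi_m$. The algorithm of Anonymous (2026, Eqs. 11–15) is as follows.

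**(1)** Set $V^{(0)}=0$, choose any strictly positive $\pi^{(0)}$ and $w^{(0)}$, and obtain $\pi_m^{(0)}$ and $r^{(0)}$ from Eq. 1.

**(2)** For $n=1,2,\dots$, put $Q^{(n-1)}(s,a)=\sum_{s'}p(s'|s,a)V^{(n-1)}(s')$ and carry out four steps at every state.

(2a) Back up the value:

$$V^{(n)}(s)=R(s;\pi^{(n-1)},w^{(n-1)})+\gamma\sum_a\pi_m^{(n-1)}(a|s)\,Q^{(n-1)}(s,a). \tag{3}$$

(2b) Update the components, where $F_k^{(n-1)}(s)$ is the sum of the numerator over $a$:

$$\pi_k^{(n)}(a|s)=\frac{\big[r_k^{(n-1)}(s,a)\,e^{\gamma Q^{(n-1)}(s,a)}\big]^{1/(1-\alpha)}}{F_k^{(n-1)}(s)}. \tag{4}$$

(2c) Update the weights, where $Z^{(n-1)}(s)$ is the sum of the numerator over $k$:

$$w_k^{(n)}(s)=\frac{\big[F_k^{(n-1)}(s)\big]^{1-\alpha}}{Z^{(n-1)}(s)}. \tag{5}$$

(2d) Obtain $\pi_m^{(n)}$ and $r^{(n)}$ from Eq. 1.

Eq. 1 gives $\pi_k^\alpha/\pi_m=r_k/(w_k\pi_k^{1-\alpha})$. Omitting arguments, the reward is therefore

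$$R=\sum_{k,a}w_k\pi_k\log\frac{\pi_k^{\alpha}}{\pi_m}=\sum_{k,a}w_k\pi_k\log\frac{r_k}{w_k\pi_k^{1-\alpha}}. \tag{6}$$

The last expression is the "gain" $G$ with which the original paper writes step (2a), so the two descriptions of the algorithm agree.

**Theorem 1** (Anonymous, 2026, Theorem 2). *All components, weights and responsibilities produced by the algorithm are strictly positive. At every state $s$,*

$$0=V^{(0)}(s)\le V^{(1)}(s)\le V^{(2)}(s)\le\dots\le\frac{\log N}{1-\gamma},$$

*so $V^{(n)}(s)$ converges to a finite limit $V^{(\infty)}(s)$. If iteration $n\ge1$ changes $\pi$, $w$ or $r$ at $s$, then $V^{(n+1)}(s)>V^{(n)}(s)$.*

*Proof.* Given in Appendix A.2.

The original paper also remarks that the limit is the value of an actual policy. For completeness, we prove this too.

**Corollary 2.** *The sequence $(\pi^{(n)},w^{(n)})$ has a pointwise convergent subsequence, and the limit of every such subsequence has value function $V^{(\infty)}$.*

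*Proof.* Given in Appendix A.3.

## 3 Discussion and Conclusion

The simplification comes from treating steps (2b) and (2c) together. The normalizers $F_k$ cancel in the product $w_k\pi_k^{1-\alpha}$, and this product is exactly the denominator in Eq. 6.

That cancellation replaces the three Lagrangian calculations of Anonymous (2026, Appendices A.2.1–A.2.3), along with their concavity and boundary arguments. It also removes the intermediate value functions $V_\pi$, $V_{\pi,w}$ and $V_{\pi,w,r}$ and the variational formula $R=\max_rG$. What remains is two substitutions and an induction. Because the substitutions are equalities, they also measure the improvement made at each iteration.

**Limitations:** Like the original theorem, ours concerns the value iterates of the exact tabular algorithm. It does not assert that the whole policy sequence converges or that the limit is globally optimal.

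## A Appendix

### A.1 Related Work

**Mixture Policies and Value Iteration:** The objective, the algorithm and Theorem 1 are due to Anonymous (2026). The quantity $\log Z$ appears there too (their Eq. 29), as the outcome of two successive maximizations. We keep that paper's entropy bounds and its outer induction, which is familiar from modified policy iteration (Puterman & Shin, 1978). What we replace is the proof of the inductive step. Leibfried et al. (2019) also combine Blahut–Arimoto updates with value iteration, but run the inner updates to convergence before each backup.

**Blahut–Arimoto Algorithms:** The idea of placing a log-normalizer between consecutive objective values goes back to Blahut (1972) and Arimoto (1972). Ramakrishnan et al. (2019), Hayashi & Yang (2022) and Hayashi (2023) develop general versions, each built on the two partial optimizations of a two-variable extension of the objective. They treat a fixed objective and an update with a single exponent. Here, weights and components carry different exponents, and the continuation value changes between iterations.

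**Exact Divergence Identities:** Expressing progress through divergences is also classical (Csiszár & Tusnády, 1984). The responsibility term in our Eq. 9 is the kind of posterior divergence that arises in the EM algorithm (Dempster et al., 1977). The closest formula to ours that we know is in Byrne & Lee (2015, Eq. 11.10). It writes the progress of an EM iteration as a sum of two divergences, using one Pythagorean identity per block. Our Eqs. 8 and 9 give an analogue for the present algorithm, with both obtained from the same pointwise equation.

### A.2 Monotone Convergence from a Single Update Equation

For strictly positive probability vectors, write $D(x\|y)=\sum_ix_i\log(x_i/y_i)$. Gibbs' inequality states that $D(x\|y)\ge0$, with equality only if $x=y$. It follows by applying $\log t\le t-1$ to $t=y_i/x_i$.

At a fixed state, let $q(k,a)=w_k\pi_k(a)$ be the joint law of component and action. Its marginals are $w$ and $\pi_m$, and it determines $\pi$ and $r$.

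**Proof of Theorem 1.**

*Bounds.* By Eq. 2, $R\le\mathcal H(\pi_m)\le\log N$ and $R=(1-\alpha)\mathcal H(\pi_m)+\alpha D(q\,\|\,w\otimes\pi_m)\ge0$. Steps (2b)–(2d) preserve strict positivity when $Q$ is finite. Induction using Eq. 3 therefore shows that all $\pi^{(n)},w^{(n)},r^{(n)}$ are positive and that $0\le V^{(n)}\le(\log N)/(1-\gamma)$.

*Two substitutions.* Fix $s$ and $n\ge1$. Unprimed symbols carry the index $n-1$, and primed symbols the index $n$. Raise Eq. 4 to the power $1-\alpha$ and multiply by Eq. 5. The factor $F_k^{1-\alpha}$ cancels. Since $w_k'(\pi_k')^{1-\alpha}=(w_k')^\alpha(q')^{1-\alpha}$, we obtain, for every $(k,a)$,

$$\boxed{\,r\,e^{\gamma Q}=Z\,(w')^{\alpha}(q')^{1-\alpha}\,} \tag{7}$$

where $Z$ depends on neither $k$ nor $a$.

Eqs. 3 and 6 express each value as an expected log-ratio. In $V^{(n)}$, substitute Eq. 7 for the numerator:

$$V^{(n)}(s)=\mathbb E_q\log\frac{r\,e^{\gamma Q}}{w^\alpha q^{1-\alpha}}=\log Z-\alpha D(w\|w')-(1-\alpha)D(q\|q'). \tag{8}$$

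In $V^{(n+1)}$, substitute it for the denominator:

$$V^{(n+1)}(s)=\mathbb E_{q'}\log\frac{r'\,e^{\gamma Q'}}{(w')^\alpha(q')^{1-\alpha}}=\log Z+\mathbb E_{a\sim\pi_m'}\Big[D(r'\|r)+\gamma\,(Q'-Q)\Big]. \tag{9}$$

The last step uses $q'=\pi_m'r'$. For each $a$, the responsibilities $r'$ and $r$ are probability vectors over $k$.

*Induction.* The bounds give $V^{(1)}\ge0=V^{(0)}$. Suppose that $V^{(n)}\ge V^{(n-1)}$ at all states. Then $Q'\ge Q$, so Eqs. 8 and 9 and Gibbs' inequality give, at every state,

$$V^{(n)}(s)\le\log Z\le V^{(n+1)}(s).$$

Thus the values are non-decreasing and bounded, and hence converge. If $\pi$, $w$ or $r$ changes at $s$, then $q'\ne q$. The left inequality is then strict, because $\alpha<1$. ∎

**Remark.** The proof shows that $V^{(n+1)}(s)-V^{(n)}(s)\ge(1-\alpha)D(q^{(n-1)}\|q^{(n)})$. Summing over $n$ gives, at every state,

$$\sum_{n\ge1}D\big(q^{(n-1)}\,\|\,q^{(n)}\big)\le\frac{\log N}{(1-\alpha)(1-\gamma)}.$$

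This bound does not depend on the initialization, the number of states or the number of components.

### A.3 The Limit as the Value of a Policy

**Proof of Corollary 2.** The pairs $(\pi^{(n)},w^{(n)})$ lie in a finite or countable product of compact simplices. A diagonal argument gives a pointwise convergent subsequence. Let $(\bar\pi,\bar w)$ be the limit along any such subsequence $n_j$.

Take Eq. 3 with $n=n_j+1$ and let $j\to\infty$. The reward in Eq. 2 is continuous on the closed simplices, and the sum defining $Q^{(n_j)}$ passes to the limit by monotone convergence. Hence

$$V^{(\infty)}(s)=R(s;\bar\pi,\bar w)+\gamma\sum_{a,s'}\bar\pi_m(a|s)\,p(s'|s,a)\,V^{(\infty)}(s').$$

Iterating this equation $T$ times expresses $V^{(\infty)}(s)$ as the expected discounted reward of $(\bar\pi,\bar w)$ over $T$ steps, plus a remainder between $0$ and $\gamma^T(\log N)/(1-\gamma)$. Letting $T\to\infty$ proves the claim. ∎
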